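# Constant-Competitive Weighted Completion Time with Unknown Output Lengths, in Disaggregated LLM Inference and Every Replayable System

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing approximation guarantees for disaggregated LLM inference assume that all requests and output lengths are known, and that one prefill pool feeds one decode pool at no transfer cost. We remove these assumptions for schedulers that may kill a request and restart it with the same output. Our main theorem covers every *replayable* system: whatever a schedule completes within $T$ slots can be repeated later within $T$ slots, with requests removed or shortened. In every such system, a randomized online algorithm that does not know output lengths is 12-competitive for total weighted completion time, if computation is unrestricted. We also give a deterministic, efficient reduction to scheduling requests of known lengths against one deadline. It yields a polynomial-time constant-competitive algorithm for heterogeneous clusters of any size, with routing and KV cache transfer. This result assumes that routes have bounded length and that transferring a token's cache is no slower than generating a token. Finally, for every symmetric norm of the completion times, we determine the best deterministic ratio on such clusters up to a constant factor. For the $\ell_p$ norm with $n$ requests it is $\Theta(\min\{p,\log n\})$.

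## 1 Introduction

A large language model (LLM) serves a request in two steps. Prefill builds a key-value (KV) cache for the prompt, and decoding extends that cache by one entry per output token. Disaggregated systems place these steps on different GPUs (Patel et al., 2024; Zhong et al., 2024). Wang et al. (2026) modeled the resulting admission decisions as dual-memory request scheduling (DMRS) and gave a 36-approximation for total completion time. Their scheduler sees the whole batch, including every output length, and transfers are free. They leave online arrivals and unknown lengths open.

Unknown lengths change the problem, because the scheduler cannot tell how much memory a request will need. It can grant a limited number of tokens and kill the request if they do not suffice. Each new attempt then repeats the prefill and the transfer. In a cluster, the cost of an attempt is a vector over many resources. This vector depends on the route, and its direction changes with the number of tokens granted.

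For a single memory pool, Feng et al. (2026a; 2026b) obtain constant competitive ratios by comparing attempts through one number, their memory-time area. For many resources, proportional fairness is constant-competitive (Im et al., 2018), but it relies on free preemption and a fixed polytope of processing rates. Neither approach covers restarts in a cluster.

We show that a constant ratio needs almost no assumption on the architecture. Regard each request as a voter who prefers schedules that grant it more tokens. If two schedules are drawn independently from one distribution, each voter weakly prefers the first with probability at least $1/2$. By the minimax theorem, some random schedule of duration $T$ therefore matches any competitor of that duration on half of the request weight, in expectation. The first $T$ slots of the unknown optimal schedule are one such competitor. This observation leads to four results.

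**Contribution 1:** Every replayable system (Section 2.2) has a randomized online non-clairvoyant algorithm that is 12-competitive for total weighted completion time, with no bound on its running time. In time polynomial in the input size and the maximum output length, we obtain ratio 120 for DMRS and ratio 24 for unrelated machines with restarts.

**Contribution 2:** We give a deterministic black-box reduction. Suppose that, for known lengths and a common deadline $T$, one can schedule a $1/\rho$ fraction of the optimal weight within $\kappa T$ slots. Then the online non-clairvoyant problem has an $O(\rho\kappa)$-competitive algorithm, with overhead polynomial in the input size, $\rho$, and the number of candidate lengths.

**Contribution 3:** We obtain a deterministic polynomial-time $O(K)$-competitive algorithm for the clusters of Section 2.1, where $K$ bounds the number of resources on a route. The ratio does not depend on the number, capacities, or speeds of the GPUs. Transfers must be no slower per token than decoding.

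**Contribution 4:** The same algorithm attains, up to a constant factor, the best deterministic ratio for every symmetric norm of the completion times, in the worst case over clusters with bounded $K$. This ratio is $\Theta(\min\{p,\log n\})$ for the $\ell_p$ norm and $\Theta(\log(2n/k))$ for the sum of the $k$ largest completion times.

## 2 System Model and Formulation

We first describe requests and clusters. We then isolate the two properties that the general theorems use.

### 2.1 System Model

**Inference Requests.** Time is slotted. Request $i\in\mathcal I=\{1,\ldots,n\}$ has an integer release time $r_i\ge0$, a weight $w_i>0$, a prompt of $p_i$ tokens, and an output length $d_i\in\{1,\ldots,L\}$, where $L$ is known. At time $r_i$ the scheduler learns the *public data* of the request, meaning everything except $d_i$. It learns $d_i$ only when the request completes. We write $w(S)=\sum_{i\in S}w_i$.

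**Restarts.** The scheduler may kill a run at any time. This frees its resources and discards its progress, including the prefill. The output length is the same in every run.

**Disaggregated Clusters.** A cluster consists of prefill pools, separate decode pools, and links. Pool $v$ holds $M_v$ tokens, and link $e$ carries at most $B_e\in\mathbb Z_{>0}$ transfers at once. Each request has a list of routes. A route names a prefill pool $u$, a decode pool $v$, and some links, with at most $K$ resources in total. It also specifies three integers, which may depend on both the request and the route: a prefill time $m\ge1$, a transfer time $\tau\ge0$, and a time per output token $g\ge1$. A run has three stages.

1. The request occupies $p_i$ units of $u$ during its $m$ prefill slots and during any subsequent wait.
2. The transfer takes $\tau$ slots. It uses every link of the route and $p_i$ units of both pools.
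3. Decoding follows at once. The $\ell$-th output token takes $g$ slots, during which the request occupies $p_i+\ell$ units of $v$.

We assume that each request can complete alone on some route. We also assume on every route that
$$\tau\le g\,p_i. \tag{1}$$
DMRS is the case of one prefill pool and one decode pool, with capacities $M_P$ and $M_D$, no links, $\tau=0$, and $g=1$.

**Objective.** Let $C_i$ be the completion time of request $i$. A *clairvoyant schedule* is a feasible schedule chosen with knowledge of the whole instance. We denote its completion times by $C_i^*$; they are integers with $C_i^*>r_i$. Let $\mathrm{OPT}$ be the minimum of $\sum_iw_iC_i^*$. An algorithm is $c$-competitive if $\mathbb E\sum_iw_iC_i\le c\cdot\mathrm{OPT}$ on every instance fixed in advance.

### 2.2 Replayable Systems

A *cap vector* $x$ assigns each request an integer in $\{0,\ldots,L\}$. A *plan* for $x$ operates the system for a fixed number of slots, called its duration, starting and ending with the system empty. It runs only requests with $x_i>0$, is feasible whatever the output lengths are, and completes every request with $d_i\le x_i$. We call $x$ *$T$-feasible* if it has a plan of duration at most $T$. The vector $x|_S$ equals $x$ on $S$ and is zero elsewhere.

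A system is **replayable** if it has the following properties.

- **(R1)** The plans for $x$ depend only on the public data of the requests with $x_i>0$. A plan can start whenever the system is empty and these requests have been released. Rerunning a completed request is allowed.
- **(R2)** If a clairvoyant schedule for lengths $d$ completes a set $S$ by time $T$, then every cap vector $x\le d|_S$ is $T$-feasible.

Clusters are replayable. For (R2), keep the routes and timing of the successful runs of the requests with $x_i>0$, and stop each after $x_i$ tokens. No resource load increases. The same argument applies to a single KV cache pool and to unrelated machines. The definition requires no convexity and no additive model of resource use.

## 3 Randomized Algorithm for Replayable Systems

### 3.1 Algorithm Design

We describe a random cap vector on a set $A$ by its marginals $y_{i\ell}=\Pr[x_i=\ell]$, for $i\in A$ and $1\le\ell\le L$. A fixed cap vector is identified with its 0–1 marginals.

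For $\kappa\ge1$, a *$\kappa$-relaxation* assigns to each $A$ and each integer $T\ge0$ a polytope $Y(A,T)$ of marginals. The polytope depends only on public data and has two properties:

- It contains $d|_S$ whenever a clairvoyant schedule for lengths $d$ completes $S\subseteq A$ by time $T$.
- Each $y\in Y(A,T)$ gives the marginals of some random plan of duration at most $\kappa T$.

Every replayable system has a 1-relaxation, namely the convex hull of the $T$-feasible cap vectors on $A$.

**Lemma 1.** *There is a point $y\in Y(A,T)$ such that every $z\in Y(A,T)$ satisfies*
$$\sum_{i\in A}w_i\sum_{\ell\ge\ell'\ge1}y_{i\ell}z_{i\ell'}\ \ge\ \frac23\sum_{i\in A}w_i\sum_{\ell\ge1}z_{i\ell}-\frac29w(A). \tag{2}$$
*It can be found in time polynomial in the size of a linear description of $Y(A,T)$, which may use auxiliary variables.* (See Appendix A.1.)

**Algorithm 1: Lottery Scheduling**

1. Draw $U$ uniformly from $[0,1)$. For $h\in\mathbb Z$, put $T_h=(4/3)^{h+U}$ and $t_h=\lfloor3\kappa T_h\rfloor$.
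2. At time $t_h$, let $A_h$ be the set of released, unfinished requests.
3. Find $y\in Y(A_h,\lfloor T_h\rfloor)$ as in Lemma 1. Sample a plan with these marginals and execute it.

Rounds with $T_h<1$ do nothing. Each plan fits in its round, because $t_{h+1}-t_h=\lfloor4\kappa T_h\rfloor-\lfloor3\kappa T_h\rfloor\ge\lfloor\kappa T_h\rfloor$.

### 3.2 Competitive Guarantee

**Theorem 1.** *In a replayable system with a $\kappa$-relaxation, Algorithm 1 is $12\kappa$-competitive. In particular, with unrestricted computation, every replayable system has a randomized 12-competitive online non-clairvoyant algorithm.*

*Proof.* Fix an optimal schedule and let $W^*(T)=w(\{i:C_i^*>T\})$. Condition on $U$. Let $W_h$ be the weight unfinished at time $t_h$, including unreleased requests.

Let $G$ be the set of requests unfinished at $t_h$ with $C_i^*\le T_h$. They have all been released, and $w(G)\ge W_h-W^*(T_h)$. Apply (2) with $z=d|_G$. Given the history, round $h$ completes expected weight at least $\frac23w(G)-\frac29W_h$. Hence
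$$\mathbb EW_{h+1}\le\frac59\,\mathbb EW_h+\frac23W^*(T_h). \tag{3}$$

Put $X=\sum_hT_h\,\mathbb EW_h$. This sum is finite, since $W^*$ eventually vanishes and $\frac43\cdot\frac59<1$. Multiplying (3) by $T_{h+1}$ and summing gives
$$X\le\frac{20}{27}X+\frac89\sum_hT_hW^*(T_h),\qquad\text{so}\qquad X\le\frac{24}7\sum_hT_hW^*(T_h).$$

A request completed in round $h$ has $C_i\le4\kappa T_h=\kappa\sum_{h'\le h}T_{h'}$. The expected cost given $U$ is therefore at most $\kappa X$. Finally,
$$\mathbb E_U\sum_hT_hW^*(T_h)=\frac1{\ln(4/3)}\int_0^\infty W^*(T)\,dT=\frac{\mathrm{OPT}}{\ln(4/3)},$$
and $24/(7\ln(4/3))<11.92$. ∎

Explicit relaxations make the algorithm efficient. By *unrelated machines* we mean machines that each run one request at a time. The running time of a request on a machine is a known nondecreasing function of its unknown length.

**Lemma 2.** *DMRS has a 10-relaxation, and unrelated machines have a 2-relaxation. Both can be described and sampled in time polynomial in the input size and $L$.* (See Appendix A.2.)

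**Corollary 1.** *With restarts, DMRS has a randomized 120-competitive online non-clairvoyant algorithm, and unrelated machines have a 24-competitive one. Each round takes time polynomial in the input size and $L$.*

## 4 Deterministic Reduction to Known Lengths

We now replace the relaxation by an approximation algorithm for known lengths, and remove the randomness.

### 4.1 Deadline Oracles

Each request has a known increasing list of at most $\Lambda$ positive caps, called its *levels*. The last level is at least $d_i$. Let $d_i^+$ be the smallest level that is at least $d_i$. By default the levels are $1,\ldots,L$, so that $d_i^+=d_i$.

Let $\rho$ and $\kappa$ be positive integers. A *$(\rho,\kappa)$-oracle* receives an integer $T$, a set $A'$, and a level $x_i$ for each $i\in A'$. It returns a set $S\subseteq A'$ and a plan for $x|_S$ of duration at most $\kappa T$. For all lengths $d$ and all clairvoyant schedules, it must satisfy
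$$\rho\,w(S)\ge w(\{i\in A':C_i^*\le T,\ x_i\le d_i^+\}). \tag{4}$$

With the default levels, (R2) shows that the restriction of $x$ to the set on the right is $T$-feasible. It therefore suffices to approximate a problem with no hidden information: find the heaviest $S$ for which $x|_S$ is $T$-feasible.

### 4.2 Algorithm Design

Each round begins with a simulation in which no request is run. A request raises its cap whenever the oracle selects it, and all caps drift slowly downward. The simulation produces a target cap for every request and a few plans that meet most targets. Put $b=32\rho$ and $D=5b\kappa=160\rho\kappa$.

**Algorithm 2: Level-Tracking Scheduling**

Start at time 0 with $T=1$, and repeat the following round.

1. Let $A$ be the set of released, unfinished requests. Set $\theta_i=1$ for $i\in A$.
2. Simulate $\Lambda$ epochs, each with two steps.
   - Repeat $b$ times: call the oracle with deadline $T$, offering each $i\in A$ at its $\theta_i$-th level if that level exists. Store the plan, and increase $\theta_i$ by one for each selected request.
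   - Replace every $\theta_i$ by $\max\{\theta_i-1,1\}$.
3. Let the target $\hat x_i$ be the largest level such that at least $\Lambda/2$ stored plans give $i$ a cap at least that large. If there is none, set $\hat x_i=0$.
4. Choose $5b$ stored plans greedily. Each maximizes the weight of the requests whose positive target it reaches and no earlier choice reached.
5. Execute these plans in sequence, and idle until the round has lasted $DT$ slots.
6. If the unfinished requests of $A$ have weight at least $w(A)/2$, double $T$.

### 4.3 Competitive Guarantee

**Lemma 3.** *For every clairvoyant schedule, the requests of $A$ that have $C_i^*\le T$ and remain unfinished after the round weigh at most $w(A)/4$.* (See Appendix B.)

We bound the entire distribution of completion times. Let $W=w(\mathcal I)$, and for $0<s\le W$ define
$$Q(s)=\sup\{t:w(\{i:C_i\ge t\})\ge s\}.$$
Define $Q^*$ in the same way from $C^*$. Both functions are nonincreasing, and $\int_0^WQ(s)\,ds=\sum_iw_iC_i$.

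**Theorem 2.** *In a replayable system with a $(\rho,\kappa)$-oracle, Algorithm 2 satisfies*
$$Q(s)\le21D\int_{3s/16}^{W}\frac{Q^*(u)}u\,du \tag{5}$$
*for every clairvoyant schedule and every $s\in(0,W]$. It is $112D$-competitive, where $D=160\rho\kappa$. It finishes within $n+1+\log_2\max_iC_i^*$ rounds, each making $32\rho\Lambda$ oracle calls.*

*Proof.* Let round $h$ start at time $t_h$ with parameter $T_h$ and request set $A_h$. Let $W_h$ be the unfinished weight at $t_h$, including unreleased requests. We consider only rounds with $W_h>0$. By induction $t_h\ge T_h-1$, so every unreleased request has $C_i^*>T_h$.

Suppose round $h$ doubles $T$. By Lemma 3, requests with $C_i^*>T_h$ carry at least a quarter of $w(A_h)$. Together with the unreleased requests, they weigh at least $W_h/4$. Thus $T_h\le Q^*(W_h/4)$ in a doubling round. Since $W_h$ is nonincreasing, every round satisfies
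$$T_h\le2Q^*(W_h/4). \tag{6}$$

Fix $s$, put $q=Q^*(s/4)$, and let $I$ be the integral in (5). Integrating over $(3s/16,s/4]$ alone gives $q\le I/\ln(4/3)$. The value $Q(s)$ is at most the total duration of the rounds with $W_h\ge s$. We divide these rounds into three cases.

*Case 1: at least half of $W_h$ is unreleased.* Then $t_h\le Q^*(s/2)\le q$. By (6), all such rounds end by time $(2D+1)q$.

*Case 2: the round doubles $T$.* The parameters of these rounds are distinct powers of two, each at most $q$. Their total duration is at most $2Dq$.

*Case 3: neither holds.* Then $w(A_h)>W_h/2$ and more than half of $w(A_h)$ completes, so $W_{h+1}\le\frac34W_h$. The intervals $(3W_h/16,W_h/4]$ of these rounds are therefore disjoint. Each contributes at least $\ln(4/3)\,Q^*(W_h/4)$ to $I$. By (6), their total duration is at most $2DI/\ln(4/3)$.

Altogether $Q(s)\le(6D+1)I/\ln(4/3)\le21DI$, because $D\ge160$. Integrating (5) over $s$ and exchanging the integrals gives
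$$\sum_iw_iC_i\le21D\cdot\frac{16}3\int_0^WQ^*(u)\,du=112D\sum_iw_iC_i^*.$$
Finally, a doubling round has $T_h\le\max_iC_i^*$, and every other round completes a request. ∎

## 5 Polynomial-Time Algorithm for Clusters

It remains to build an oracle for clusters. We never let a request wait between prefill and transfer, so a run becomes at most $K$ interval reservations that move together. A linear program chooses routes, and random start times separate the reservations.

**Lemma 4.** *For clusters satisfying (1), there are level lists of polynomial length and a deterministic polynomial-time $(8,\,32K+2)$-oracle.* (See Appendix C.)

**Theorem 3.** *For clusters satisfying (1), with at most $K$ resources per route, there is a deterministic polynomial-time online non-clairvoyant algorithm with restarts that is $O(K)$-competitive for total weighted completion time.*

*Proof.* Apply Theorem 2 with the oracle of Lemma 4, so that $D=O(K)$. Running the requests one at a time gives a clairvoyant schedule whose completion times have polynomial encoding length. The number of rounds is therefore polynomial. ∎

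All numbers may be encoded in binary here, and a single request may fill an entire pool.

## 6 Tight Bounds for Symmetric Norms

Objectives that emphasize the slowest requests are more sensitive to unknown lengths. In this section all weights are one, and $\|\cdot\|$ is a norm on $\mathbb R^n$ that is invariant under permutations and sign changes. For $c_1\ge\cdots\ge c_n\ge0$, define
$$(Hc)_k=\sum_{s=k}^n\frac{c_s}s,\qquad\Gamma=\sup_{c\ne0}\frac{\|Hc\|}{\|c\|},$$
where the supremum is over such sorted vectors. For every positive integer $q$,
$$\big\|(c_{\lceil k/q\rceil})_{k=1}^n\big\|\le q\|c\|. \tag{7}$$
Indeed, splitting the indices by their residue modulo $q$ writes the left vector as a sum of $q$ rearranged subvectors of $c$.

**Lemma 5.** *Let $n\ge8$, and let $c$ be a nonincreasing integer vector with $c_n\ge n$. There is a cluster with $K=2$ and $\tau=0$, and $n$ requests released at time zero, with the following property. For every deterministic algorithm, some choice of lengths gives $\|C\|\ge\|Hc\|/4$ and admits a clairvoyant schedule with $\|C^*\|\le512\|c\|$.* (See Appendix D.1.)

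**Theorem 4.** *In a replayable system with a $(\rho,\kappa)$-oracle, Algorithm 2 is $252D\,\Gamma$-competitive for all symmetric norms simultaneously. Conversely, for each symmetric norm with $n\ge8$, there is a cluster with $K=2$ on which every deterministic algorithm has ratio at least $\Gamma/4096$. The optimal deterministic ratio over clusters with bounded $K$ is therefore $\Theta(\Gamma)$.*

*Proof.* Let $c$ be $C^*$ sorted in nonincreasing order. Then $Q^*(u)=c_{\lceil u\rceil}$, and $Q(k)$ is the $k$-th largest entry of $C$. Apply (5) with $s=k$. In the integral, the coefficient of $c_1$ is at most $\ln(16/3)<2$. For $j\ge2$, the coefficient of $c_j$ is at most $\ln\frac j{j-1}\le\frac2j$. Only indices $j\ge\lceil k/6\rceil$ occur. Hence $Q(k)\le42D\,(Hc)_{\lceil k/6\rceil}$, and (7) gives the upper bound.

For the lower bound, continuity and scaling give a nonincreasing integer vector $c$ with $c_n\ge n$ and $\|Hc\|\ge\Gamma\|c\|/2$. Apply Lemma 5. ∎

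**Corollary 2.** *Over clusters with bounded $K$, the optimal deterministic ratio is $\Theta(\min\{p,\log n\})$ for the $\ell_p$ norm. It is $\Theta(\log(2n/k))$ for the sum of the $k$ largest completion times.* (See Appendix D.2.)

For example, the mean completion time of the slowest one percent of requests has a constant ratio, while makespan does not.

## 7 Related Work

**Theory of LLM Inference Scheduling.** Jaillet et al. (2025) introduced scheduling under one KV cache budget. With unknown lengths, Feng et al. (2026a) give a 61.92-competitive algorithm for equal prompts. Feng et al. (2026b) obtain a constant ratio for arbitrary prompts and online arrivals. Both algorithms run in polynomial time and address total completion time in one pool. Wang et al. (2026) introduced the two-pool model. We use their four memory classes in Appendices A.2 and C, and adapt their charging argument in Appendix A.2.

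**Non-Clairvoyant Scheduling.** Shmoys et al. (1995) introduced restarts for makespan and proved logarithmic lower bounds on related machines. Lemma 5 is in the spirit of their construction. For weighted completion time with restarts, constant ratios are known on one machine (Jäger et al., 2022) and on identical machines (arXiv:2612.06462). We know of none for unrelated machines. With free preemption, proportional fairness handles general rate polytopes (Im et al., 2018; Jäger et al., 2024; 2026).

**Reductions to Deadline Problems.** Hall et al. (1997) reduce online weighted completion time to a common-deadline problem, and Chakrabarti et al. (1996) randomize the geometric deadlines. We use both ideas. Their reductions require known processing times, and Theorem 2 removes that requirement.

**Stable Lotteries.** Lemma 1 is a variant of the minimax argument for maximal and stable lotteries in social choice (Fishburn, 1984; Cheng et al., 2020). Jiang et al. (2020) turn such lotteries into deterministic committees using voter-specific quantiles, and Steps 3 and 4 of Algorithm 2 follow that idea. Our level updates resemble quantile tracking (Robbins and Monro, 1951). To our knowledge, the application to unknown job lengths and the construction from an approximate deadline oracle are new.

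**Rounding.** Appendix A.2 uses the matching construction of Shmoys and Tardos (1993). Appendix C uses standard rounding with alteration, related to work on split intervals (Bar-Yehuda et al., 2006) and column-sparse packing (Bansal et al., 2012).

## 8 Conclusion and Future Work

In every replayable system, ignorance of output lengths and future arrivals costs a factor of at most 12 in expected weighted completion time. A constant ratio is efficiently attainable whenever the common-deadline problem with known lengths has an efficient constant-factor approximation and polynomially many levels suffice. This includes heterogeneous disaggregated clusters with bounded routes and transfers satisfying (1).

**Limitations.** The deterministic constants are not optimized, and the bound behind Theorem 3 is about $10^7$ for $K=2$. We report no experiments. With release times, our guarantees concern completion time rather than time since arrival. The cluster model treats the processing times of a route as independent of its load.

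**Future Work.** The best universal constant remains open, as does the randomized analogue of Theorem 4. Our argument also needs a single ordered unknown per request, so it does not directly cover sessions with several unknown turns.

## A Proofs for Algorithm 1

### A.1 Proof of Lemma 1

Put $q_i(z)=\sum_{\ell\ge1}z_{i\ell}$ and define
$$f(y,z)=\sum_{i\in A}w_i\Big(\sum_{\ell\ge\ell'\ge1}y_{i\ell}z_{i\ell'}-\frac23q_i(z)\Big).$$
By symmetry, $\sum_{\ell\ge\ell'\ge1}z_{i\ell}z_{i\ell'}\ge q_i(z)^2/2$. Also $q^2/2-2q/3\ge-2/9$ for every real $q$. Thus $f(z,z)\ge-\frac29w(A)$.

The function $f$ is affine in each argument, and $Y(A,T)$ is a polytope containing zero. The minimax theorem gives
$$\max_y\min_zf(y,z)=\min_z\max_yf(y,z)\ge\min_zf(z,z)\ge-\frac29w(A).$$
This is (2). Replacing the inner minimum on the left by its linear programming dual gives one linear program for $y$. ∎

### A.2 Proof of Lemma 2

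**DMRS.** Let $m_i$ be the prefill time of request $i$, and put
$$a_{i\ell}=\frac{2p_im_i}{M_P}+\frac{2(p_i+\ell)\ell}{M_D}.$$
Allow $y_{i\ell}>0$ only if $m_i+\ell\le T$ and $p_i+\ell\le M_D$. Define $Y(A,T)$ by
$$y\ge0,\qquad\sum_\ell y_{i\ell}\le1\quad(i\in A),\qquad\sum_{i,\ell}a_{i\ell}y_{i\ell}\le6T.$$
Requests completed by time $T$ use at most $M_PT$ units of prefill memory-time and $M_DT$ units of decode memory-time. Since $(p_i+d_i)d_i\le2\sum_{\ell=1}^{d_i}(p_i+\ell)$, their length vector belongs to $Y(A,T)$.

This polytope is a product of simplices cut by one halfspace. Each vertex is a vertex of the product or lies on one of its edges, so it has at most one fractional request. Write $y$ as a convex combination of vertices, which takes polynomial time, and sample a vertex. Sample the cap of the fractional request from its marginals at that vertex, and run that request alone in at most $T$ slots. All marginals are preserved, and the other selected requests satisfy $\sum_ia_{i,x_i}\le6T$.

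Split these requests into four classes, according to whether $p_i>M_P/2$ and whether $p_i+x_i>M_D/2$. Schedule the classes in sequence, computing admission times as if every length equaled its cap. In each slot, first admit waiting requests to decoding while any fits, reserving $p_i+x_i$ units for each. Then admit unstarted requests to prefill while any fits.

Call a slot *busy* if decode reservations exceed $M_D/2$, or if requests executing prefill hold more than $M_P/2$. There are at most $\sum_ia_{i,x_i}\le6T$ busy slots.

A slot in which some request waits for decoding is busy. For a class with small decode demands, this follows from the failed admission. For a class with large decode demands, it follows because the pool is nonempty. By the same reasoning for the prefill pool, a slot is busy if no request waits and some request of the class is unstarted.

Hence, in every other slot, all unfinished requests of the class are executing, including the one that finishes last. Each class therefore has at most $T$ slots that are not busy. The class that is large in both pools has none. The total duration is at most $T+6T+3T=10T$.

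**Unrelated Machines.** Use a variable $y_{iv\ell}\ge0$ whenever request $i$ with length $\ell$ takes at most $T$ slots on machine $v$. Require total mass at most one for each request, and fractional load at most $T$ on each machine. Let $Y(A,T)$ be the projection given by $y_{i\ell}=\sum_vy_{iv\ell}$. It contains the required length vectors.

On each machine, sort the pairs $(i,\ell)$ by nonincreasing running time. Cut their mass into consecutive groups of mass one, with a possibly smaller last group. This defines a fractional matching between requests and groups, in which each edge carries a cap. Decompose it into matchings and sample one, which preserves all marginals.

On any machine, the run from the first group takes at most $T$ slots. A run from a later group takes at most the average time of the preceding group, and these averages sum to at most $T$. Every machine thus finishes within $2T$ slots. ∎

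## B Proof for Algorithm 2

*Proof of Lemma 3.* Let
$$F=\{i\in A:C_i^*\le T,\ \hat x_i<d_i^+\}.$$
Let $\Sigma$ be the sum, over all $b\Lambda$ oracle calls, of the selected weight. We bound $\Sigma$ in two ways.

*Upper bound.* The counter $\theta_i$ starts at 1, never exceeds $\Lambda+1$, and decreases at most $\Lambda$ times. Request $i$ is therefore selected at most $2\Lambda$ times. Hence $\Sigma\le2\Lambda w(A)$.

*Lower bound.* Fix $i\in F$, and let $\delta_i$ be the index of the level $d_i^+$. By the definition of $\hat x_i$, fewer than $\Lambda/2$ calls select $i$ while $\theta_i\ge\delta_i$. The quantity $\max\{\theta_i-\delta_i,0\}$ starts at zero and increases by one at exactly these calls. It therefore decreases fewer than $\Lambda/2$ times.

If this quantity is positive at any point in an epoch, it decreases at the end of that epoch. So in more than $\Lambda/2$ epochs, we have $\theta_i\le\delta_i$ at all $b$ calls. At each of these calls, $i$ belongs to the set on the right of (4). Summing (4) over all calls gives $\rho\Sigma\ge\frac12b\Lambda\,w(F)$.

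Combining the two bounds,
$$w(F)\le\frac{4\rho}b\,w(A)=\frac{w(A)}8.$$

*Meeting the targets.* Each positive target is reached by at least a $1/(2b)$ fraction of the stored plans, counted with multiplicity. By averaging, each greedy choice reaches the targets of at least that fraction of the remaining weight. After $5b$ choices, the requests with an unmet positive target weigh at most
$$\Big(1-\frac1{2b}\Big)^{5b}w(A)\le e^{-5/2}w(A)\le\frac{w(A)}8.$$

A request in $A\setminus F$ with $C_i^*\le T$ has $\hat x_i\ge d_i$, so it completes if its target is met. The two exceptional sets together weigh at most $w(A)/4$. ∎

## C Proof for the Cluster Oracle

*Proof of Lemma 4.* Take $L$ to be the largest decode capacity.

**Levels.** The levels of request $i$ are the positive values $M_v-p_i$ over the decode pools of its routes, together with all powers of two up to the largest such value. There are polynomially many. Moreover $d_i^+\le2d_i$, and $p_i+d_i^+\le M_v$ on every route where the request can complete.

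**Reservations.** Given $T$, $A'$, and $x$, call a route of request $i$ *admissible* if
$$p_i\le M_u,\qquad p_i+x_i\le M_v,\qquad m+\tau+gx_i\le2T.$$
A run on this route makes the following reservations, with times measured from its start. Empty intervals are omitted.

| Resource | Interval | Size |
|---|---|---|
| Prefill pool $u$ | $[0,\ m+\tau)$ | $p_i/M_u$ |
| Each link $e$ | $[m,\ m+\tau)$ | $1/B_e$ |
| Decode pool $v$ | $[m,\ m+\tau+gx_i)$ | $(p_i+x_i)/M_v$ |

A collection of runs forms a plan if the sizes on each resource sum to at most one in every slot.

**Linear Program.** Let $a_{iRe}$ be the size times the length of the reservation that route $R$ of request $i$ makes on resource $e$. Over admissible routes, maximize $\sum_{i,R}w_iy_{iR}$ subject to
$$y\ge0,\qquad\sum_Ry_{iR}\le1\quad\text{for each }i,\qquad\sum_{i,R}a_{iRe}y_{iR}\le8T\quad\text{for each }e.$$

We claim that the optimum is at least the right side of (4). Give each request in that set the route of its successful clairvoyant run. This route is admissible because $x_i\le d_i^+$. Its prefill and link reservations use no more resource-time than the clairvoyant run. For the decode pool, $x_i\le2d_i$ and (1) give
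$$
\begin{aligned}
(p_i+x_i)(\tau+gx_i)&\le4(p_i+d_i)(\tau+gd_i)\\
&\le4\big(p_i\tau+2gp_id_i+gd_i^2\big)\\
&\le8\Big(p_i\tau+g\sum_{\ell=1}^{d_i}(p_i+\ell)\Big).
\end{aligned}
$$
The last bracket is the decode memory-time of the clairvoyant run. All these runs end by time $T$, so every constraint holds.

**Rounding.** Divide the request-route pairs into four classes, according to whether each of their two pool reservations has size above $1/2$. Keep a class carrying at least a quarter of the optimal value, and set the other variables to zero. On each resource, the remaining sizes are now all at most $1/2$ or all above $1/2$.

Independently for each request, choose route $R$ with probability $y_{iR}$, and no route with the remaining probability. Choose its start time uniformly from $\{0,\ldots,N-1\}$, where $N=32KT$. On any resource, the expected total size covering a fixed slot is at most $8T/N=1/(4K)$.

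For each reservation of a routed request $i$, take the total size of the other requests' reservations on that resource that cover its first slot. Let $Z_i$ be the sum of these totals. Conditional on the choices of $i$, we have $\mathbb EZ_i\le1/4$. Let $S$ be the set of routed requests with $Z_i\le1/2$. Then
$$w(S)\ge\Phi:=\sum_{i\text{ routed}}w_i(1-2Z_i),\qquad\mathbb E\Phi\ge\frac12\sum_{i,R}w_iy_{iR}.$$
Thus $\mathbb E\Phi$ is at least one eighth of the optimum of the linear program.

**Feasibility.** Fix a resource and a slot. Among the reservations of $S$ that cover this slot, take one that starts last. All the others cover its first slot, so their sizes total at most $1/2$. If all sizes on this resource are at most $1/2$, the load is at most one. If all exceed $1/2$, there is no other reservation. The runs of $S$ therefore form a plan of duration at most $N+2T=(32K+2)T$.

**Derandomization.** Fix the choices one request at a time, without decreasing the conditional expectation of $\Phi$. For a fixed route, this expectation is a sum of polynomially many functions of the start time. Each is a constant, a multiple of the indicator of an interval, or a multiple of the length of an intersection of two intervals. The sum is thus piecewise linear with polynomially many pieces, and it can be maximized over the integer start times in polynomial time. The resulting set satisfies (4) with $\rho=8$. ∎

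## D Proofs for Symmetric Norms

### D.1 Proof of Lemma 5

**Cluster.** Choose $J$ with $2^{J+3}\le n<2^{J+4}$. For $0\le j\le J$, put $m_j=c_{2^j}$ and $\ell_j=J+1-j$. Every prompt has length $p=J+2$.

Tier $j$ consists of $2^j$ disjoint pairs of pools. Each pair has prefill capacity $p$, decode capacity $p+\ell_j$, prefill time $m_j$, $\tau=0$, and $g=1$. Every pair is a route for every request. Each pool holds at most one run at a time.

**Adversary.** The adversary proceeds in phases $j=J,J-1,\ldots,0$, where phase $j$ lasts $m_j$ slots. At the start of phase $j$, it has a set $S_j$ of at least $2^{j+3}$ requests with undecided lengths. No run of these requests has yet generated $\ell_j$ tokens. Initially $S_J=\mathcal I$.

During the phase, any request of $S_j$ that generates its $\ell_j$-th token is declared complete. Only tiers $0,\ldots,j$ can generate that token, and they contain fewer than $2^{j+1}$ pairs. On each of these pairs, consecutive decode admissions are at least $m_j$ slots apart. At most two runs therefore decode there during the phase: one admitted earlier and one admitted within it. Hence fewer than $2^{j+2}$ requests of $S_j$ complete.

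Let $S_{j-1}$ consist of $2^{j+2}$ unfinished requests of $S_j$, and give length $\ell_j$ to all of $S_j\setminus S_{j-1}$. This maintains the invariant. At the end, give length $\ell_0$ to $S_{-1}$. These lengths agree with every observation, so the algorithm behaves identically on the resulting fixed instance.

**Clairvoyant Cost.** At most $|S_j|\le2^{j+4}$ requests have length $\ell_j$. Spread them evenly over tier $j$ and run them sequentially on each pair. They finish by time $16(m_j+\ell_j)\le32m_j$.

Order the requests by nonincreasing length. If the $k$-th has length $\ell_j$, then $k\le|S_j|\le2^{j+4}$, and so $m_j\le c_{\lceil k/16\rceil}$. By (7), $\|C^*\|\le512\|c\|$.

**Algorithm's Cost.** Let $C_{(k)}$ be the $k$-th largest completion time. The indices in $[2^i,2^{i+1})$ contribute at most $c_{2^i}$ to any entry of $Hc$.

Suppose $2^j\le k<2^{j+1}$ with $j\le J$. The set $S_{j-1}$ has at least $k$ requests, all unfinished after phase $j$. Thus $C_{(k)}\ge\sum_{i=j}^Jm_i$, and
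$$(Hc)_k\le\sum_{i=j}^{J+3}c_{2^i}\le\sum_{i=j}^Jm_i+3m_J\le4C_{(k)}.$$
If $k\ge2^{J+1}$, then $(Hc)_k\le3m_J\le3C_{(k)}$, since every prefill takes at least $m_J$ slots. Therefore $\|C\|\ge\|Hc\|/4$. ∎

### D.2 Proof of Corollary 2

By Theorem 4, it suffices to estimate $\Gamma$. For the sum of the $k$ largest entries,
$$\sum_{j\le k}(Hc)_j=\sum_{s\le k}c_s+k\sum_{s>k}\frac{c_s}s\le\Big(1+\sum_{s=k+1}^n\frac1s\Big)\sum_{s\le k}c_s,$$
with equality for constant $c$. Thus $\Gamma=\Theta(\log(2n/k))$.

For the $\ell_p$ norm, the dual Hardy inequality states that $\|Hc\|_p\le p\|c\|_p$ (Hardy et al., 1952, Theorem 331); for $p=1$ it is an identity. If $p\ge\ln n$, we also have
$$\|Hc\|_p\le n^{1/p}(1+\ln n)\,c_1\le e(1+\ln n)\|c\|_p.$$

For the lower bound, let $c$ be the all-ones vector and put $q=\min\{p,\ln n\}$. Since $(Hc)_k\ge\ln(n/k)$, at least $\lfloor ne^{-q}\rfloor\ge ne^{-q}/2$ entries of $Hc$ are at least $q$. Hence
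$$\Gamma\ge q\,(e^{-q}/2)^{1/p}\ge\frac q{2e}.\qquad∎$$
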